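# Efficient Bayesian Optimization with Large Overlapping Groups: Translation-Invariant Additive Squared Exponential Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Bayesian optimization (BO) of a sample from a generalized additive Gaussian process in $d$ dimensions, whose squared exponential components act on known groups of $\bar d$ variables. Existing global guarantees are exponential in $\bar d$. We show that overlap between the groups can remove this cost.

We fix the lengthscale and the noise level, and let $\bar d\to\infty$ with $\log d=\bar d^{\,o(1)}$. The groups are translates of one stencil of arbitrary shape, with a negligible boundary. If the stencil advances one variable at a time, then for every fixed $\epsilon>0$ a *polynomial time* algorithm reaches a fraction $1-\epsilon-o(1)$ of the expected global maximum from $\mathcal O(d^4)$ noisy evaluations. If the stencil consists of $W$ blocks and advances by blocks, the best fraction attainable with $T\ge d^5$ evaluations is
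$$\min\Big\{1,\sqrt{\log(W\log T)/\log \bar d}\Big\}+o(1).$$
In particular, disjoint groups need $\exp(\bar d^{\,\alpha^2-o(1)})$ evaluations for a fraction $\alpha$. The same lower bound holds with high probability for $d$ randomly placed groups.

## 1 Introduction

Bayesian optimization maximizes an unknown function from noisy evaluations, usually under a Gaussian process (GP) prior. In high dimensions a common prior is the generalized additive model, a sum of components that each depend on one group of variables. The size $\bar d$ of the largest group is called the *effective dimension*.

The theory of these models treats $\bar d$ as a small constant and overlap as a complication. Mutný and Krause [1] give a polynomial algorithm for disjoint groups, where the degree of the polynomial is proportional to $\bar d$. For overlapping groups they optimize the acquisition function by a local method without a guarantee. This leaves open whether efficient BO needs small groups, and what overlap really costs.

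We find that for large groups the usual order of difficulty is reversed. Take $\bar d=\sqrt d$. With disjoint groups, no policy reaches 1% of the expected maximum from polynomially many evaluations, whatever its running time. With all windows of $\bar d$ consecutive variables as groups, a polynomial time algorithm reaches 99% once $d$ is large. With $d$ groups placed at random, 1% is again out of reach. Tractability therefore depends on the arrangement of the groups, and is not determined by their size and number.

**Previous Works** Additive BO was developed in [2] and extended to overlapping groups in [3], using message passing that is exponential in the treewidth. Later work restricts the groups to trees [4, 5], or admits large groups through decentralized optimization of the acquisition function [6]. Regret bounds in this line rest on the information gain [7], whose standard bound contains $(\log T)^{\bar d+1}$. For polynomial $T$ and $\bar d=d^{\Omega(1)}$ they are vacuous. Local BO finds surprisingly good points on GP samples, but the guarantees of [8] concern stationarity. We know of no earlier polynomial guarantee relative to the global maximum for groups of this size. Our results are averages over the prior, whereas [1] treats functions of bounded RKHS norm.

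Several of our tools come from other fields. Placing a hard problem along a chain to make it easy is known as *spatial coupling* in coding and inference [9, 10, 11]. Our incremental steps follow the spin glass algorithms of [12, 13], and the step sizes were suggested by the variational formula of Huang and Sellke [14]. Conditioning an isotropic field on successive gradients is also used in [15]. Our choice of time lags resembles generalized time sharing for multiple access channels [16]. The lower bounds use sequential covers in the sense of [17]. Unlike the hardness results of [14], they apply to all policies, as does the result of [18] for a tree-indexed model.

**Contributions** All statements concern the model of Section 2, and the first two require Assumption 1.

- For every stencil that advances one variable at a time, we give a polynomial time algorithm that nearly attains the expected global maximum. It observes only the noisy sum of the components (Theorem 1).
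- For every block size and every budget $T\ge d^5$, we determine the optimal value and the optimal cumulative regret to first order, relative to the maximum (Theorem 2 and Corollary 1).
- We show that randomly placed groups obey the same lower bound as disjoint ones (Theorem 3).

## 2 Generalized Additive Gaussian Processes with Translated Groups

**Generalized Additive GPs** Let $S_j\subseteq[d]$, $j\in J$, be $G=|J|$ known groups of size $\bar d$. The objective is
$$g(x)=\sum_{j\in J}g^{(j)}(x_{S_j}),\qquad x\in D=[-b,b]^d .$$
The $g^{(j)}$ are independent *standard GPs*, meaning centered GPs with kernel $k(x,y)=e^{-\|x-y\|^2/2}$. After rescaling, this is the unit cube with lengthscale $1/(2b)$. An evaluation returns $g(x)$ plus independent $\mathcal N(0,\rho^2)$ noise. The constants $b>0$ and $\rho\ge0$ are fixed and known.

A policy makes at most $T$ adaptive, possibly randomized evaluations and returns $\hat x\in D$. We write
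$$V_T=\sup_{\text{policies}}\mathbb E\,g(\hat x),\qquad V_\infty=\mathbb E\max_Dg,\qquad L=\log\bar d,\qquad \Lambda=\sqrt{GdL}.$$
A blind guess has value zero, so $V_T/V_\infty$ is the attainable share of the possible improvement. Limits are taken along any sequence of models with $\bar d\to\infty$. Constants $C$ and $\mathcal O(\cdot)$ may depend on $b$, $\rho$ and fixed accuracy parameters, but not on the groups.

**Definition 1** (Translated groups). *Let $A,J\subset\mathbb Z$ be finite and $W=|A|$. Split the variables into blocks $B_v$, $v\in J-A$, of $s$ variables each. The groups are $S_j=\bigcup_{a\in A}B_{j-a}$ for $j\in J$. Thus $\bar d=sW$ and $d=s|J-A|$.*

**Assumption 1.** *The groups are as in Definition 1, with $|J-A|=(1+o(1))|J|$ and $\log d=\bar d^{\,o(1)}$.*

The first condition says that the boundary is negligible. It implies $G\sqrt{sL}=(1-o(1))\Lambda$.

The stencil $A=\{0\}$ gives disjoint groups. An interval $A$ with $s=1$ gives sliding windows, and the overlapping benchmark of [1] has the groups of $A=\{0,1\}$. Numbering pixels row by row gives the translates of an image patch of any shape.

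## 3 Scheduling Gradient Steps

**Isolating a Component** Call $B_{j-\min A}$ the *front* block of group $j$, call $B_{j-\max A}$ its *back* block, and call its other blocks *inner*. Its two *anchors* are the last variable of the front block and the first variable of the back block. No other group contains both anchors, so a mixed difference in them cancels all other components.

**Lemma 1** (Isolation). *Fix $\epsilon\in(0,b/2)$. For translated groups there are independent standard GPs $f_j$, indexed by the non-anchor variables of $S_j$, with the following properties.*

1. *Each value of $f_j$ on the domain is a linear combination of $\mathcal O(1)$ values of $g$, with fixed coefficients.*
2. *$F=\sum_jf_j$ satisfies $\mathbb E\sup_{[-\epsilon,\epsilon]^d}|g-F|\le(4\epsilon+o(1))\Lambda$.*

**Why Overlap Helps** The following calculation is only motivation. Steps of sizes $\delta_a$ along the partial derivatives of $f_j$ raise it by about $\sum_a\delta_a$. A later displacement of squared length $R$ multiplies this gain by $e^{-R/2}$. For sliding windows, let each group in turn move its $a$-th newest variable with step size $1/(a\sqrt L)$. Then $\sum_a\delta_a\approx\sqrt L$, while $R\approx\sum_aa\delta_a^2\approx1$. This suggests the value $e^{-1/2}\Lambda$. To remove the factor $e^{-1/2}$, we visit each group $M$ times, at carefully chosen lags.

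**Lags and Step Sizes** Fix levels $0=u_0<u_1<\dots<u_M<u_{M+1}=1$. For $m\in[M]$ put
$$q_m=u_m-u_{m-1},\qquad I=\sum_{m=1}^Mq_m\log\frac1{u_m}\le1,\qquad p_m=\frac{q_m\log(1/u_m)}{I}.$$
If $u_1$ is fixed and $u_1,\dots,u_{M+1}$ are equally spaced, then as $M\to\infty$,
$$I\to u_1\log(1/u_1)+\int_{u_1}^1\log(1/u)\,du=1-u_1. \tag{1}$$

Let $\nu_0=(\log d)^2$, $\nu_\infty=\nu_0+u_MW$ and $H=\log(\nu_\infty/\nu_0)$. Give each pair $e=(a,m)\in A\times[M]$ the weight $q_m$. For a given order of the pairs, let $\nu_e^-$ be $\nu_0$ plus the total weight before $e$, and let $\nu_e^+=\nu_e^-+q_m$.

**Lemma 2** (Balanced lags). *Suppose $H\to\infty$. For large $\bar d$ there are lags $\lambda_1<\dots<\lambda_M$, computable in time polynomial in $W$, such that ordering the pairs by $a+\lambda_m$, with ties broken by $m$, gives*
$$\sum_{a\in A}\log\frac{\nu^+_{a,m}}{\nu^-_{a,m}}=(1+o(1))\,p_mH\qquad\text{for every }m. \tag{2}$$

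The lemma holds for every stencil, which is why the shape of $A$ does not appear in our results. With this order, we define the step sizes by
$$\delta_e^2=\theta\Big(\frac1{\nu_e^-}-\frac1{\nu_e^+}\Big),\qquad \theta=\frac I{sH}. \tag{3}$$

**Block Search** A superpolynomial budget can also be spent on the starting value of each block.

**Lemma 3** (Block search). *Let $f$ be a standard GP on $\mathbb R^{s'}$, observed with unit Gaussian noise, and let $K\to\infty$ with $K\le s'$. From at most $(s')^K$ evaluations on a fixed grid in $[0,1/\log K]^{s'}$ of size at most $K^{s'}$, one can select a grid point $\xi$ with*
$$\mathbb Ef(\xi+\zeta)\ge(1-o(1))\sqrt{s'\log K}$$
*for any independent perturbation $\zeta$ with $\mathbb E\|\zeta\|\to0$.*

The *searched variables* of a block are all but its first and last, so $s'=s-2$.

## 4 Efficient Algorithm for Large Overlapping Groups

Let $\Phi$ be the feature map of $k$. Let $\Gamma$ be the symmetric matrix with $\Gamma_{lm}=\sqrt{u_l/u_m}$ for $1\le l\le m\le M+1$. It is the correlation matrix of Brownian motion at the times $u_m$, so $c_0=\lambda_{\min}(\Gamma)/2$ is positive.

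---

**Algorithm 1** Lagged gradient sweep

**Require:** $\epsilon,\sigma>0$, levels $u_m$, lags from Lemma 2, steps (3), optionally $K$

Set $x=0$. Process all $(j,m)\in\mathbb Z\times[M]$ for which some block $B_{j-a}$ exists, in increasing order of $j+\lambda_m$, with ties broken by $m$:

1. If search is used, $j\in J$ and $m=1$, set the searched variables of the front block by applying Lemma 3 to $f_j$. The other variables keep their current values.
2. Draw a fresh standard Gaussian vector $Z$ on the existing blocks $B_{j-a}$, $a\in A$.
3. If $j\in J$, store the current non-anchor variables of $S_j$ as $X^m$. If the kernel matrix of this group's points $X^1,\dots,X^m$ has smallest eigenvalue at least $c_0$:
   - Let $E_m=\sum_{l\le m}c_l\Phi(X^l)$ be the last Gram–Schmidt unit vector of $\Phi(X^1),\dots,\Phi(X^m)$.
   - Let $Q_m$ project onto the vectors supported on the inner blocks and orthogonal to all $X^l-X^1$, $l\le m$.
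   - Measure $\tilde Y=\sum_{l\le m}c_l\nabla f_j(X^l)+\mathcal N(0,\sigma^2\mathbf I)$ on the inner blocks.
   - Replace $Z$ by $(\mathbf I-Q_m)Z+Q_m\tilde Y/\sqrt{1+\sigma^2}$.
4. For each existing block $B_{j-a}$, add $\delta_{a,m}Z_{B_{j-a}}$ to $x_{B_{j-a}}$.
5. If $x\notin[-\epsilon,\epsilon]^d$, stop and return $0$.

**Return** $\hat x=x$.

---

Gradients are implemented as central differences of width $1/d$, using Lemma 1. Evaluations are repeated, and artificial noise is added, until each noise variance has exactly its prescribed value. Indices $j\notin J$ take purely random steps, so that boundary blocks move like all others.

**Proposition 1** (Value of the sweep). *Let Assumption 1 hold and $\liminf(\log W)/L>0$. If search is used, let $K\to\infty$ with $K\le s-2$. Otherwise read $\log K$ as $0$. Then*
$$\mathbb E\,g(\hat x)\ge G\sqrt s\left(\sqrt{u_1\log K}+\sqrt{\frac{I\log W}{1+\sigma^2}}\right)-(4\epsilon+o(1))\Lambda .$$
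*The algorithm uses $\mathcal O(G\bar d(1+\rho^2d^2))$ evaluations, plus $\mathcal O(Gs^K)$ for the searches. Running only the searches, in increasing order of $j$, gives $G\sqrt{s\log K}-(4\epsilon+o(1))\Lambda$ with no condition on $W$.*

**Theorem 1** (Polynomial algorithm). *Under Assumption 1, for every fixed $\epsilon>0$ there is a policy that uses $\mathcal O(G\bar d(1+\rho^2d^2))=\mathcal O(d^4)$ evaluations and polynomially many real arithmetic operations, and satisfies*
$$\mathbb E\,g(\hat x)\ge\left(\sqrt{\frac{\log W}{\log\bar d}}-\epsilon-o(1)\right)V_\infty .$$
*For $s=1$ and any stencil, this is $(1-\epsilon-o(1))\,\mathbb E\max_Dg$.*

## 5 Optimal Value and Regret Bounds

**Theorem 2** (Overlap and budget). *Under Assumption 1, $V_\infty=(1+o(1))\Lambda$, and for $T\ge d^5$,*
$$\frac{V_T}{V_\infty}=\min\left\{1,\sqrt{\frac{\log(W\log T)}{\log\bar d}}\right\}+o(1). \tag{4}$$

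Only the product $W\log T$ matters. To first order, multiplying the overlap by a factor is worth as much as raising the budget to that power. For $\log T=\bar d^{\,o(1)}$, the polynomial algorithm of Theorem 1 is within $\epsilon+o(1)$ of the best fraction that any policy can reach.

**Corollary 1** (Cumulative regret). *Under the assumptions of Theorem 2, the least Bayesian regret $\mathbb E\sum_{t\le T}(\max_Dg-g(x_t))$ is $(1-V_T/V_\infty+o(1))\,TV_\infty$. For $s=1$ and fixed $\epsilon>0$, regret at most $(\epsilon+o(1))TV_\infty$ is attained in polynomial time.*

The amount of overlap alone does not explain these results.

**Theorem 3** (Random groups). *Let the groups be independent uniform $\bar d$-subsets of $[d]$, revealed to the policy, and let $d\le G\le T$. With probability $1-o(1)$ over the groups, $V_\infty=(1+o(1))\Lambda$ and*
$$\frac{V_T}{V_\infty}\le\sqrt{\frac{\log\log T}{\log\bar d}}+o(1).$$

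For $G=d$, a variable lies in $\bar d$ random groups on average, essentially as many as for sliding windows. The upper bounds on $V_T$ in Theorems 2 and 3 hold even if each evaluation reveals every component separately and without noise.

## 6 Conclusion

Under the additive squared exponential prior, translated groups of large size can be optimized almost globally in polynomial time, while disjoint or random groups of the same size cannot. The results are first-order asymptotics in $\log\bar d$, and we make no claim about performance at practical sizes. Other kernels, unknown stencils and a formula for arbitrary families of groups remain open.

# Supplementary Material

## A Standard Results

For (F1) and (F2), see [19].

**(F1)** For $N$ centered Gaussians of variance at most $v$, the expected largest absolute value is at most $\sqrt{2v\log(2N)}$. For a bounded centered GP $h$, $\operatorname{Var}\sup|h|\le\sup_x\operatorname{Var}h(x)$.

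**(F2)** By the Sudakov–Fernique inequality, $N$ centered jointly Gaussian variables of variance $v$ with correlations at most $\eta$ have expected maximum at least $(1-o(1))\sqrt{2v(1-\eta)\log N}$ as $N\to\infty$.

**(F3)** By greedy selection, any $N$ points of $[n]^d$ contain at least $N/(2^dn^r)$ points with pairwise Hamming distance at least $r$.

**(F4)** A standard GP can be written as $\Xi(\Phi(x))$, where $\Xi$ is an isonormal process on the feature space. Suppose $\Xi$ is revealed on successive subspaces, each orthogonal to the earlier ones and chosen from past observations and independent randomness. Given the past, $\Xi$ is isonormal on the next subspace. Given all observations, $\Xi(v)$ is Gaussian with mean $\Xi(Pv)$ and variance $\|v-Pv\|^2$, where $P$ projects onto the sum of the subspaces.

## B Proofs

### B.1 Discretization

Let $n=\lceil L\sqrt{\bar d}\rceil$, so that $2\log n=(1+o(1))L$.

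**Lemma 4.** *Let $h$ be a continuous centered GP on a cube in $D$, with $\operatorname{Var}h(x)\le vG$ for a fixed $v$ and $\mathbb E(h(x)-h(y))^2\le CG\bar d\|x-y\|_\infty^2$. Let $\pi$ round to the centers of $n^d$ equal cells. Then*
$$\mathbb E\sup|h-h\circ\pi|=o(\Lambda),\qquad \big(\mathbb E\sup|h|^2\big)^{1/2}\le(\sqrt v+o(1))\Lambda .$$

*Proof.* Let $\pi_i$ round to the centers of $(2^in)^d$ cells. The difference $h\circ\pi_{i+1}-h\circ\pi_i$ ranges over at most $(2^{i+1}n)^d$ Gaussians, each of standard deviation at most $C\sqrt G/(2^iL)$. Summing (F1) over $i\ge0$ gives $C\sqrt{Gd/L}=o(\Lambda)$. For the second claim, apply (F1) to $h\circ\pi$ and then use the variance bound. ∎

The lemma applies to $g$ with $v=1$. Hence, for any groups,
$$V_T\le V_\infty\le(1+o(1))\Lambda. \tag{5}$$

### B.2 Isolation, lags and search

*Proof of Lemma 1.* Let $\phi$ be the one-dimensional feature map, so that $\Phi(x)=\bigotimes_i\phi(x_i)$. Suppose a vector $h$ is orthogonal to $\phi(z)-\phi(z')$ for all $z,z'\in[-b,b]$. The function $z\mapsto\langle h,\phi(z)\rangle$ is real analytic, constant on an interval, and vanishes at infinity. It is therefore zero.

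Thus $\phi(0)$ lies in the closed span of these differences. Choose a unit vector $\psi=\sum_l\alpha_l\phi(z_l)$, a finite sum with $z_l\in[-b,b]$, such that $\sum_l\alpha_l=0$ and $\|\psi-\phi(0)\|\le\epsilon$.

Write $g^{(j)}=\Xi_j\circ\Phi$ and define $f_j(y)=\Xi_j(\psi\otimes\psi\otimes\Phi(y))$, with $\psi$ in the anchor positions. These are independent standard GPs.

Evaluate $g$ with the anchors at $(z_l,z_{l'})$, the rest of $S_j$ at $y$, and all other variables at $0$. Sum with weights $\alpha_l\alpha_{l'}$. Every component that misses an anchor cancels. If $S_{j'}$ contains both anchors, then $j-\min A\le j'-\min A$ and $j-\max A\ge j'-\max A$, so $j'=j$. The sum therefore equals $f_j(y)$.

On $[-\epsilon,\epsilon]$ we have $\|\phi(z)-\psi\|\le2\epsilon$. So $g^{(j)}-f_j$ has standard deviation at most $4\epsilon$ on $[-\epsilon,\epsilon]^d$. Apply Lemma 4 to $g-F$. ∎

*Proof of Lemma 2.* For an arbitrary order $\prec$ of the pairs, let $w_m(\prec)$ be the left side of (2). By telescoping, $\sum_mw_m(\prec)=H$. Define
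$$\Psi(\lambda)=\min_\prec\sum_{e=(a,m)}(a+\lambda_m)\log\frac{\nu_e^+}{\nu_e^-}.$$
This is a minimum of affine functions with gradients $w(\prec)$. Swapping two adjacent pairs preserves the sum of their two logarithms, and strictly increases the logarithm of the pair moved earlier. Hence every minimizing order is sorted by $a+\lambda_m$.

The concave function $\Psi(\lambda)-H\langle p,\lambda\rangle$ is unchanged when a constant is added to all lags. Normalize so that $\min_m\lambda_m=\lambda_{m_0}=0$. In an order that puts all pairs of level $m_0$ first, the remaining logarithms sum to at most $\log(1/\min_mq_m)$. Therefore
$$\Psi(\lambda)-H\langle p,\lambda\rangle\le H\max_{a\in A}|a|-\Big(H\min_mp_m-\log\frac1{\min_mq_m}\Big)\max_m\lambda_m .$$
For large $H$ a maximizer $\lambda$ thus exists. By the optimality condition, $Hp$ is a convex combination of vectors $w(\prec)$ of orders sorted for this $\lambda$.

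Let $\nu(t)$ be $\nu_0$ plus the weight of all pairs with $a+\lambda_m<t$. A class of tied pairs contains at most one pair per level, so its weight is at most $1$. In every sorted order, $\nu^\pm_{a,m}$ therefore lie within $1$ of $\nu(a+\lambda_m)\ge\nu_0$, and
$$w_m(\prec)=(1+\mathcal O(1/\nu_0))\sum_{a\in A}\frac{q_m}{\nu(a+\lambda_m)} .$$
The sum does not depend on how ties are broken. This proves (2).

If $\lambda_m\ge\lambda_{m+1}$, the same formula gives $p_m/q_m\le(1+o(1))p_{m+1}/q_{m+1}$, which contradicts $u_m<u_{m+1}$. So the lags increase strictly.

Finally, after fixing $\lambda_1=0$, some maximizer is a vertex of the arrangement of hyperplanes $\lambda_m-\lambda_{m'}=a-a'$. There are $W^{\mathcal O(M)}$ vertices to enumerate. ∎

*Proof of Lemma 3.* Put $\ell=\log K$. Use the product grid with $n'=\lfloor\sqrt K/\ell^2\rfloor$ points per axis, starting at $0$ with spacing $\ell/\sqrt{s'}$. Its side is at most $\sqrt{K/s'}/\ell\le1/\ell$.

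In $L^2$ of the uniform measure on the grid, let $\Pi$ project onto sums of functions of at most $\lfloor K/4\rfloor$ variables. Its range has an orthonormal basis $\{\chi_i\}$ of size at most $(s'n')^{K/4}\le(s')^{K/2}$.

Let $p_0=1-\|\mathbb E\phi(X)\|^2$ for $X$ uniform on one axis. Then $s'p_0\le K/(2\ell^2)$. The ANOVA component of $f$ on a set $S$ has feature vector
$$\bigotimes_{i\in S}\big(\phi(x_i)-\mathbb E\phi(X)\big)\otimes\bigotimes_{i\notin S}\mathbb E\phi(X),$$
so its expected squared norm is $p_0^{|S|}(1-p_0)^{s'-|S|}$. By Markov's inequality,
$$\mathbb E\|f-\Pi f\|^2=\mathbb P(\mathrm{Bin}(s',p_0)>K/4)\le2/\ell^2 .$$

Take $N=\lfloor(s')^K\rfloor$ independent uniform grid points $x_t$ with observations $y_t$, and put $\hat f=\sum_i\chi_i\,N^{-1}\sum_ty_t\chi_i(x_t)$. Given $f$, this is unbiased for $\Pi f$. Since $\mathbb E[y_t^2\mid x_t]=2$, we get $\mathbb E\|\hat f-\Pi f\|^2\le2(s')^{K/2}/N=o(1)$.

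Fix a design with $\mathbb E\|f-\hat f\|^2=o(1)$. On a deterministic set $\mathcal G$ containing at least half of the grid, the Gaussian errors $f(z)-\hat f(z)$ have variance $o(1)$ uniformly. Let $\xi$ maximize $\hat f$ on $\mathcal G$. By (F1),
$$\mathbb Ef(\xi)\ge\mathbb E\max_{\mathcal G}f-o(\sqrt{s'\ell}).$$

By (F3), $\mathcal G$ contains $\exp((1-o(1))s'\ell/2)$ points at pairwise Hamming distance at least $s'/\ell$. Their correlations are at most $e^{-\ell/2}$, so (F2) gives $\mathbb E\max_{\mathcal G}f\ge(1-o(1))\sqrt{s'\ell}$.

Given $\zeta$, each $f(z+\zeta)-f(z)$ has variance at most $\|\zeta\|^2$. By (F1), the perturbation costs $o(\sqrt{s'\ell})$. ∎

### B.3 The sweep

*Proof of Proposition 1.* Since $\nu_0=\bar d^{\,o(1)}$, we have $H=(1-o(1))\log W\to\infty$, so Lemma 2 applies. We first study the *ideal run*, which uses exact gradients with $\mathcal N(0,\sigma^2\mathbf I)$ noise, works on $\mathbb R^d$, and omits line 5.

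**Step 1: the steps are independent.** Fix $j\in J$ and write $f_j=\Xi\circ\Phi$. Differentiating the kernel gives
$$\langle\partial_w\Phi(x),\Phi(y)\rangle=\langle w,y-x\rangle\, k(x,y), \tag{6}$$
$$\langle\partial_w\Phi(x),\partial_{w'}\Phi(y)\rangle=\big(\langle w,w'\rangle-\langle w,x-y\rangle\langle w',x-y\rangle\big)k(x,y). \tag{7}$$

If search is used, reveal at line 1 the whole *slice* of $f_j$ on which only the searched variables vary. This is the first use of $f_j$, so the slice is a standard GP independent of the past.

For $w$ in the range of $Q_m$, let $e_m(w)=\sum_{l\le m}c_l\partial_w\Phi(X^l)$. Such a $w$ is orthogonal to all differences among $X^1,\dots,X^m$. By (7), for $l\le m$ and every $w'$,
$$\langle e_m(w),\partial_{w'}\Phi(X^l)\rangle=\langle w,w'\rangle\langle E_m,\Phi(X^l)\rangle .$$
Thus $e_m$ is an isometry, and its range is orthogonal to the ranges of $e_1,\dots,e_{m-1}$. Points of the slice agree with $X^1$ on the inner blocks, so by (6) the range is also orthogonal to the slice.

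By (F4), $Y_m=Q_m\sum_lc_l\nabla f_j(X^l)$ is standard Gaussian on the range of $Q_m$, given the past. Hence the vector $Z$ used in line 4 is standard Gaussian given the past. It follows that all these vectors, all slices and all search noises are mutually independent.

**Step 2: the geometry converges.** Block $B_v$ receives its step $(a,m)$ at time $v+a+\lambda_m$. Every block therefore receives its steps in the order of Lemma 2. The first pair is $(\min A,1)$, so a block is searched before it takes any step. Moreover, all searches on $S_j$ are complete when $X^1$ is stored.

Let $X^{M+1}$ be the final value of the non-anchor variables of $S_j$. By (3), a coordinate of $X^{M+1}-X^m$ in block $B_{j-a}$ has variance $\theta(1/\nu^-_{a,m}-1/\nu_\infty)$. The total variance of all steps on one block is at most $s\theta/\nu_0\le1/\nu_0$, so the anchors are negligible. By (2) and $W/\nu_\infty\le1/u_M$,
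$$\mathbb E\|X^{M+1}-X^m\|^2=\frac IH\Big((1+o(1))\frac{p_mH}{q_m}-\mathcal O(1)\Big)+o(1)\to\log\frac1{u_m}.$$

Each $\|X^m-X^l\|^2$ is a sum of squares of independent centered Gaussians with variances at most $1/\nu_0$. For $l<m$ it therefore converges in probability to $\log(u_m/u_l)$. So the kernel matrix of $X^1,\dots,X^{M+1}$ converges in probability to $\Gamma$, uniformly in $j$. In particular, the test in line 3 passes with probability $1-o(1)$.

Put $\beta_m=\langle E_m,\Phi(X^{M+1})\rangle$ if the test passes, and $\beta_m=0$ otherwise. Then $|\beta_m|\le1$, and $\beta_m$ is a continuous function of the kernel matrix near $\Gamma$. At $\Gamma$, the vector $E_m$ corresponds to the normalized Brownian increment over $[u_{m-1},u_m]$, whose covariance with the value at time $1$ is $\sqrt{q_m}$. Hence
$$\mathbb E\beta_m\to\sqrt{q_m}. \tag{8}$$

**Step 3: the gain.** By (6), $\langle e_m(w),\Phi(X^{M+1})\rangle=\beta_m\langle w,X^{M+1}-X^m\rangle$. Use the subscript $\mathrm s$ for the searched variables of the front block, and $\mathrm r$ for the rest. By (F4), the conditional mean of $f_j(X^{M+1})$ given everything revealed is
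$$k(X^1_{\mathrm r},X^{M+1}_{\mathrm r})\,f_j(X^1_{\mathrm r},X^{M+1}_{\mathrm s})+\sum_{m=1}^M\beta_m\langle Y_m,X^{M+1}-X^m\rangle . \tag{9}$$
The first term is absent without search.

In the first term, the kernel factor depends only on steps in the $\mathrm r$-coordinates, and its mean tends to $\sqrt{u_1}$. The other factor is the slice evaluated at $\xi+\zeta$, where $\zeta$ is the sum of the steps in the $\mathrm s$-coordinates and $\mathbb E\|\zeta\|^2\le1/\nu_0$. The two factors are independent by Step 1. By Lemma 3, the term has mean at least $(1-o(1))\sqrt{u_1s\log K}$.

For the $m$-th summand, let $Z$ be the vector used at $(j,m)$. Then $Y_m=Q_mZ/\sqrt{1+\sigma^2}+Y'$. Given the past, $Y'$ is centered and independent of $Z$ and of all later steps, so it contributes zero.

Write $X^{M+1}-X^m=\Delta Z+\zeta'$. Here $\Delta$ is the diagonal matrix of step sizes, and $\zeta'$ collects the later steps. Both $\operatorname{tr}\Delta^2$ and $\mathbb E\|\zeta'\|^2$ are $\mathcal O(1)$. Let $P$ project onto the inner blocks, so that $P-Q_m$ is a projection of rank at most $M$. Then
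$$\langle Q_mZ,\Delta Z+\zeta'\rangle=\operatorname{tr}(P\Delta)+\big[\langle PZ,\Delta Z\rangle-\operatorname{tr}(P\Delta)\big]-\langle(P-Q_m)Z,\Delta Z\rangle+\langle Q_mZ,\zeta'\rangle .$$
Given the past, the last three terms have $L^1$ norms at most $\sqrt{2\operatorname{tr}\Delta^2}$, $\sqrt{M\operatorname{tr}\Delta^2}$ and $(\mathbb E\|\zeta'\|^2)^{1/2}$. All three are $\mathcal O(1)$.

By (3), $\delta_{a,m}=(1+o(1))\sqrt{\theta/q_m}\,\log(\nu^+_{a,m}/\nu^-_{a,m})$. The front and back blocks contribute at most $2/\nu_0$ to the sum (2). Therefore
$$\operatorname{tr}(P\Delta)=(1+o(1))\,s\sqrt{\theta/q_m}\,p_mH=(1+o(1))\,p_m\sqrt{sIH/q_m}.$$
Now use (8), $\sum_mp_m=1$ and $G\sqrt{sL}\le\Lambda$, and sum over $j$. For the ideal run,
$$\mathbb EF(\hat x)\ge G\sqrt s\left(\sqrt{u_1\log K}+\sqrt{\frac{I\log W}{1+\sigma^2}}\right)-o(\Lambda). \tag{10}$$

**Step 4: stopping.** All starting values are $o(1)$. Each coordinate then follows a Gaussian walk of total variance at most $1/\nu_0$. So line 5 would be triggered with probability at most $2d\,e^{-\epsilon^2\nu_0/8}$, which decays faster than any power of $d$.

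Also $\mathbb EF(\hat x)^2=d^{\mathcal O(1)}$. Indeed, the sum in (9) is at most $(\sum_m\|Y_m\|^2)^{1/2}$ in absolute value by Bessel's inequality. The first term is bounded by a maximum over a shifted grid of at most $K^s$ points, and the conditional variance is at most $1$.

By Cauchy–Schwarz, restoring line 5 changes $\mathbb EF(\hat x)$ by $o(1)$. The output now lies in $[-\epsilon,\epsilon]^d$. By Lemma 1, replacing $F$ by $g$ in (10) costs at most $(4\epsilon+o(1))\Lambda$.

**Step 5: finite differences.** The eigenvalue test ensures $\sum_l|c_l|=\mathcal O(1)$. Hence $\mathcal O(1+\rho^2d^2)$ evaluations per coordinate of $\tilde Y$ bring its noise variance down to $\sigma^2$. Each search observation takes $\mathcal O(1)$ evaluations. This gives the stated counts.

The bias in coordinate $i$ of $\tilde Y$ is at most $Cd^{-2}\Theta_{j,i}$, where $\Theta_{j,i}$ is the supremum of $|\partial_i^3f_j|$ on the domain. The process $\partial_i^3f_j$ has variance $15$ and mean squared increments at most $105\|x-y\|^2$. Lemma 4 with a single group gives $\mathbb E\Theta_{j,i}^2\le C\bar dL$.

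Given $g$ and the same history, the ideal and implemented $\tilde Y$ are Gaussian with the same covariance. By the chain rule and $G,\bar d\le d$, the Kullback–Leibler divergence between the two laws of $(g,\hat x)$ is at most
$$Cd^{-4}\cdot G\bar d\cdot\bar dL\le CL/d\to0 .$$
By Pinsker's inequality, the laws can be coupled to agree with probability $1-o(1)$. Since $\mathbb E\sup|g|^2=\mathcal O(\Lambda^2)$, the two values of $\mathbb Eg(\hat x)$ differ by $o(\Lambda)$. This proves the first claim.

If only the searches are run, no variable of $S_j$ changes after the search of group $j$. The second claim then follows from Lemmas 3 and 1. ∎

### B.4 Upper bounds for all policies

Call the groups *$\eta$-spread* if, for every $U\subseteq[d]$ with $|U|\le(1-2\eta)d$, at most $\eta G$ groups satisfy $|S_j\setminus U|<\eta\bar d$.

**Proposition 2.** *Let $T\ge\max(G,d)$.*

*(a) For translated groups, $V_T\le\big(\sqrt{\log(W\log T)/L}+o(1)\big)\Lambda$.*

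*(b) For $\eta$-spread groups with fixed $\eta\in(0,1/2)$,*
$$V_T\le\Big(\sqrt{(\log\log T)/L+2\eta}+\sqrt\eta+o(1)\Big)\Lambda .$$

*Proof.* In case (a) put $r=s$ and $\eta=0$. In case (b) put $r=\eta\bar d$. If $r<\log T$, the claim follows from (5), so assume $r\ge\log T$. By Lemma 4, we may round the output to a point $\hat z$ of the grid with $n^d$ points, at cost $o(\Lambda)$.

**Step 1: innovations.** Let each evaluation reveal all components without noise. This only helps the policy. Let $P_{j,t}$ project onto the span of $\Phi((x_1)_{S_j}),\dots,\Phi((x_t)_{S_j})$. Let $e_{j,t}$ be the unit vector added to this span in round $t$, or zero if there is none. Put
$$\mu_{j,t}(z)=\langle e_{j,t},\Phi(z_{S_j})\rangle,\qquad Z_{j,t}=\Xi_j(e_{j,t}),$$
with $Z_{j,t}$ replaced by a fresh standard Gaussian when $e_{j,t}=0$. By (F4), $(Z_{j,t})_j$ is standard Gaussian given the past, and $\mathbb Eg(\hat z)=\mathbb E\langle\mu(\hat z),Z\rangle$. Also $\|\mu(z)\|^2\le G$.

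Call an array *predictable* if its entries for round $t$ are determined before that round's observation. If $y^1,\dots,y^N$ are predictable and a random index $\iota$ satisfies $\|y^\iota\|^2\le v$, then
$$\mathbb E\langle y^\iota,Z\rangle\le\sqrt{2v\log N}. \tag{11}$$
Indeed, each $\exp(\gamma\langle y^i,Z\rangle-\gamma^2\|y^i\|^2/2)$ has mean one. Jensen's inequality gives $\gamma\,\mathbb E\langle y^\iota,Z\rangle\le\gamma^2v/2+\log N$, and we optimize over $\gamma>0$.

**Step 2: few points are informed by the data.** Say that group $j$ is *active* for $z$ in round $t$ if $\|P_{j,t}\Phi(z_{S_j})\|\ge1/L$. An active group stays active.

Fix all but $r'\ge r$ variables of $S_j$. We claim that the number of grid assignments to the free variables that make $j$ active is at most
$$\Big(CL\sqrt{\bar d\log T/r}\Big)^{r'}. \tag{12}$$

Let $\kappa=\lceil r/\log T\rceil\le2r/\log T$. The vectors $\Phi(z_{S_j})^{\otimes\kappa}$ have Gram matrix $k(z_{S_j},z'_{S_j})^\kappa$. Its row sums, and hence its largest eigenvalue, are at most $(1+Cn/\sqrt\kappa)^{r'}$. The projection $P_{j,t}^{\otimes\kappa}$ has rank at most $T^\kappa$. Summing over the assignments,
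$$\sum_z\|P_{j,t}\Phi(z_{S_j})\|^{2\kappa}\le T^\kappa(1+Cn/\sqrt\kappa)^{r'}.$$
Each active assignment contributes at least $L^{-2\kappa}$, and $(TL^2)^\kappa\le T^{2\kappa}\le e^{4r'}$. This proves (12).

**Step 3: a sequential code.** Fix a grid point $z$. Process the groups in the order in which they become active for $z$, with ties broken by index. Maintain a set $U$ of *recorded* variables, initially empty.

If $|S_j\setminus U|\ge r$ when $j$ is processed, call $j$ a *leader* and add $S_j$ to $U$. In case (b), as soon as $|U|>(1-2\eta)d$, record all remaining variables as well. Let $U_t$ be the recorded set after the activations of round $t$, and define
$$\tilde\mu_{j,t}(z)=\mu_{j,t}(z)\,\mathbf 1\{j\text{ is active in round }t\text{ and }S_j\subseteq U_t\}.$$
Both $\tilde\mu(z)$ and $\mu(z)-\tilde\mu(z)$ are predictable.

The *code* of $z$ has one entry per leader. The entry gives its index $j$, its round $t$, and the position of $z_{S_j\setminus U}$ in the lexicographic list of assignments that make $j$ active, given $z_U$. In case (b), the code also gives the fewer than $2\eta d$ values recorded at the end.

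There are at most $d/r$ leaders. So there are at most $(GT+1)^{d/r}\le e^{3d}$ possible sequences of pairs $(j,t)$. Each sequence determines the sets of newly recorded variables, whose sizes sum to at most $d$. By (12), all codes lie in a deterministic set of size $N$ with
$$2\log N\le d\big(\log(\bar d\log T/r)+2\eta L+o(L)\big).$$

Each fixed code defines a predictable array. In round $t$, decode $U_t$ and $z_{U_t}$ from the projections of rounds up to $t$. These determine $\tilde\mu_{j,t}(z)$ for every $j$. If decoding fails, use zeros from that round on. For the code of $\hat z$, this array is $\tilde\mu(\hat z)$. By (11),
$$\mathbb E\langle\tilde\mu(\hat z),Z\rangle\le\sqrt{2G\log N}. \tag{13}$$

**Step 4: the remainder.** The entries of a group before its activation have squared norm at most $1/L^2$. It remains to count the groups with $S_j\not\subseteq U_t$ in their activation round.

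In case (a) there are none, because $U$ and $S_j$ are unions of blocks. In case (b), let $U^*$ be the last set $U_t$ of size at most $(1-2\eta)d$. Each such group is a non-leader and has $|S_j\setminus U^*|<\eta\bar d$, so there are at most $\eta G$ of them.

Hence $\|\mu(z)-\tilde\mu(z)\|^2\le G(L^{-2}+\eta)$. Applying (11) over all $n^d$ grid points gives
$$\mathbb E\langle\mu(\hat z)-\tilde\mu(\hat z),Z\rangle\le(\sqrt\eta+o(1))\Lambda .$$
Adding (13) proves both claims. ∎

### B.5 Main theorems

*Proof of Theorem 2.* By (5) and Proposition 2(a), $V_T/\Lambda$ is at most the right side of (4).

For the reverse inequality, it suffices to treat subsequences along which
$$\frac{\log W}L\to\omega,\qquad\frac{\log\min(s,\log T)}L\to\tau .$$
Along such a subsequence, the right side of (4) tends to $\sqrt{\omega+\tau}$. If $\tau>0$, use search with $K=\min(s,\log T)/(2L)$. Then $\log K=(\tau+o(1))L$ and $s^K\le\sqrt T$. If $\tau=0$, use no search. In either case Proposition 1 needs $\mathcal O(d^4+d\sqrt T)=o(T)$ evaluations.

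If $\omega=\tau=0$, return the origin. If $\omega=0<\tau$, the searches alone give $(\sqrt\tau-4\epsilon-o(1))\Lambda$. If $\omega>0$, Proposition 1 gives
$$\liminf V_T/\Lambda\ge\sqrt{u_1\tau}+\sqrt{I\omega/(1+\sigma^2)}-4\epsilon .$$
Let $\epsilon,\sigma\to0$ and $M\to\infty$, using (1). The supremum of $\sqrt{u_1\tau}+\sqrt{(1-u_1)\omega}$ over $u_1\in(0,1)$ is $\sqrt{\omega+\tau}$.

This proves (4) with $\Lambda$ in place of $V_\infty$. Taking $\log T\ge s$ and using (5) shows $V_\infty=(1+o(1))\Lambda$. ∎

*Proof of Theorem 1.* If $\log W\le\epsilon^2L$, return the origin. Otherwise run Algorithm 1 without search, with box parameter $\min(\epsilon/8,b/4)$. By (1), we can fix $u_1$, $M$ and $\sigma$ so that $\sqrt{I/(1+\sigma^2)}\ge1-\epsilon/2$. Proposition 1 and $V_\infty=(1+o(1))\Lambda$ give the value and the number of evaluations. The lags take polynomial time by Lemma 2. The sweep has at most $MdW$ iterations, each of polynomial cost. ∎

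*Proof of Corollary 1.* Every policy satisfies $\mathbb Eg(x_t)\le V_T$ for $t\le T$, which gives the lower bound. The policies above stop after $o(T)$ evaluations, each with expected regret at most $\mathbb E(\max g-\min g)=2V_\infty$. Playing $\hat x$ in the remaining rounds gives both upper bounds. ∎

*Proof of Theorem 3.* Fix $\eta\in(0,1/2)$ and a set $U$ with $|U|\le(1-2\eta)d$. The count $|S_j\setminus U|$ is hypergeometric with mean at least $2\eta\bar d$. By Hoeffding's inequality for sampling without replacement [20], it is below $\eta\bar d$ with probability at most $e^{-2\eta^2\bar d}$. A union bound shows that the groups fail to be $\eta$-spread with probability at most $2^{d+G}e^{-2\eta^3\bar dG}$. This tends to zero because $G\ge d$.

Suppose the groups are $\eta$-spread, and take the regular grid in $D$ with $\lfloor\sqrt{\bar d}/L\rfloor$ points per axis. By (F3), it contains $\exp((1-2\eta-o(1))dL/2)$ points at pairwise Hamming distance at least $2\eta d$.

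For two such points, apply the spread property to the set on which they agree. All but $\eta G$ groups contain at least $\eta\bar d$ differing coordinates, and these groups have kernel value at most $e^{-\eta L^2/C}$. The correlation of $g$ at the two points is therefore at most $\eta+o(1)$. By (F2),
$$V_\infty\ge\big(\sqrt{(1-\eta)(1-2\eta)}-o(1)\big)\Lambda .$$
Combine this with (5) and Proposition 2(b), and let $\eta\to0$ sufficiently slowly. ∎
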